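# Last-Layer Weight Decay Regularizes the Whole Network: The Stackelberg Objective at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stackelberg view of neural network training puts a ridge penalty on the final layer, so that this layer has a unique best response, and leaves the body unpenalized. For ReLU networks such a penalty looks vacuous, since rescaling the layers removes it without changing the predictor. We ask what it does to the trained network, and show that it regularizes every layer while introducing no bias in the fit. Under gradient flow on the squared loss, the body diverges, the head vanishes, and the rescaled network converges to a KKT point of exact minimum-norm interpolation. This holds for any fixed penalty strength and any head-to-body learning-rate ratio bounded away from zero. For two-layer ReLU networks it holds on arbitrary data once the objective falls below a width-independent threshold. For deep networks it holds on linearly independent inputs under a similar condition. In overparameterized matrix sensing, penalizing one factor gives the global minimum of the nuclear norm, for almost all labels and at every initialization scale.

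## 1 Introduction

Zeng, Bhatt and Ganesh (2026) interpret training with a fast final layer (the head $w$) and slow hidden layers (the body $M$) as descent on a reduced, or Stackelberg, objective $\Phi(M)=\min_w f(M,w)$. To make the inner problem strongly convex, their regression objective includes the term $\frac\lambda2\|w\|^2$. They prove convergence to stationary points of $\Phi$ over a compact constraint set.

With ReLU activations, this penalty has a side effect. Enlarging the body and shrinking the head preserves the predictor and lowers $f$. Hence $f$ has no stationary point with $w\ne0$, except those that a constraint creates. Without the constraint, training has no useful finite point to approach, and stationarity says nothing about the function being learned. We identify that function.

**Main Contributions**

- We prove a convergence theorem for non-smooth homogeneous networks of any depth (Theorem 3.6). The rescaled parameters converge to a KKT point of minimum-norm interpolation, where the norm counts *all* layers. We also find the exact asymptotics of the body norm and the objective.
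- We show that the Stackelberg regime arises spontaneously. The head tracks its best response even when its learning rate is equal to, or a fixed fraction of, that of the body.
- We verify the hypotheses for two-layer ReLU regression on arbitrary data, without a boundedness or non-degeneracy assumption. This covers wide networks with a Gaussian body and a zero head at initialization. We also verify them for deep networks on linearly independent inputs.
- For matrix sensing we prove global optimality (Theorem 5.5). For almost every measurement operator, the flow recovers a planted matrix whenever nuclear norm minimization does.

### 1.1 Related Work

**Optimizing Out the Head.** Eliminating linear parameters goes back to Golub and Pereyra (1973). It is analyzed for networks by Marion and Berthier (2023), Barboni et al. (2025) and Galashov et al. (2025). The last of these uses our objective, and its convergence theorem concerns the kernel regime with $\lambda=0$. Tian (2025) observes that a ridge on the head sends a label-dependent signal to the hidden layer. Poon and Peyré (2021) solve $\ell_1$ and nuclear norm problems by eliminating one factor, with an explicit penalty on both.

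**Implicit Bias and Weight Decay.** For classification with exponentially tailed losses, homogeneous networks converge in direction to KKT points of margin maximization (Lyu and Li, 2020; Ji and Telgarsky, 2020). We borrow their plan of combining a monotone normalized quantity with a Łojasiewicz inequality. For smooth semialgebraic functions, directional convergence at infinity is studied by Grandjean (2007).

For the squared loss, the unregularized limit depends on the initialization scale and need not minimize any norm (Woodworth et al., 2020; Vardi and Shamir, 2021). The results closest to ours obtain minimum-norm KKT points from weight decay on all layers in the limit $\lambda\to0$. Lyu et al. (2024) couple this limit with a diverging initialization scale. Boursier et al. (2025) assume a $C^3$ loss with a Morse–Bott manifold of minimizers. The limit in $\lambda$ is unavoidable there, because with fixed decay on all layers no stationary point interpolates nonzero labels. Our results concern one trajectory at fixed $\lambda$, and allow ReLU kinks and singular solution sets.

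**Matrix Sensing.** Gunasekar et al. (2017) conjectured that factorized gradient flow from vanishing initialization minimizes the nuclear norm. They established this for commuting measurements, and Li et al. (2021) refuted the general statement. The recovery guarantees of Stöger and Soltanolkotabi (2021) need restricted isometry and a small initialization, whose size limits the accuracy. We show that decaying one factor yields the nuclear norm with none of these conditions.

## 2 Formulation

### 2.1 Homogeneous Body and Linear Head

Let $Y\in\mathbb R^N\setminus\{0\}$ be the labels and $\Psi(M)$ the feature matrix, with one row per sample. The outputs are $h(M,w)=\Psi(M)w$ and the residual is $R=Y-h$. We set

$$L=\tfrac12\|R\|^2,\qquad f=L+\tfrac\lambda2\|w\|^2,\qquad w^\star(M)=\arg\min_w f(M,w),$$

where $\lambda>0$ is fixed. Unmarked norms are Euclidean or Frobenius.

The body is positively homogeneous of integer degree $D\ge1$, that is, $\Psi(cM)=c^D\Psi(M)$ for $c>0$. A ReLU network with $D$ hidden layers and no biases beyond the first layer is an example. The rescaled parameters

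$$U=M/\|M\|,\qquad v=\|M\|^Dw$$

define the same predictor as $(M,w)$.

### 2.2 Subgradients and Minimum-Norm Interpolation

Let $\partial h_i$ be the Clarke subdifferential of the $i$-th output, and $\partial_Mh_i$ the set of its $M$-components. For $q\in\mathbb R^N$ put

$$\mathcal J(M,w;q)=\sum_iq_i\,\partial h_i(M,w).$$

The $w$-component of each element of this set is $\Psi(M)^\top q$.

The minimum-norm interpolation problem is

$$\min_{M,w}\ \tfrac12\|M\|^{2D}\|w\|^2\quad\text{s.t.}\quad h(M,w)=Y.\tag{1}$$

An interpolant $(U,v)$ with $\|U\|=1$ is a *KKT point* if

$$(D\|v\|^2U,\ v)\in\mathcal J(U,v;q)\quad\text{for some }q.\tag{2}$$

Equivalently, for $c^{2D+2}=D\|v\|^2$, the pair $(cU,c^{-D}v)$ is a KKT point for minimizing $\|M\|^2+\|w\|^2$ among interpolants.

Following Andreani et al. (2011), we call such an interpolant an *approximate KKT point* if the left side of (2) is a limit of elements of $\mathcal J(U_j,v_j;q_j)$ with $(U_j,v_j)\to(U,v)$. The $q_j$ may be unbounded. A point $z=(M,w)$ is *regular* if $0\in\mathcal J(z;q)$ forces $q=0$.

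### 2.3 Training Dynamics

Let the body and head have learning rates $\alpha(\tau)$ and $\beta(\tau)$, with $\int^\infty\alpha=\infty$. We measure time by $t=\int_0^\tau\alpha$ and write $r=\beta/\alpha$. The unconstrained, continuous-time form of the algorithm of Zeng et al. is

$$\dot M\in\sum_iR_i\,\partial_Mh_i(M,w),\qquad \dot w=-r(t)\nabla_wf(M,w).\tag{3}$$

Our statements apply to every locally absolutely continuous solution on $[0,\infty)$.

*When the body is free to scale the penalty away, which predictor does (3) learn?*

## 3 A Penalized Head Selects Minimum-Norm KKT Points

**Assumption 3.1.** The map $\Psi$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $D$. The ratio $r$ is continuous, with $r\ge r_0>0$.

This allows uniform learning rates, any constant ratio, and the diverging ratios of Zeng et al. We do not require $\Phi$ to be weakly convex.

**Lemma 3.2.** Under Assumption 3.1, if $\liminf_{t\to\infty}\|h\|>0$, then $\|M\|\to\infty$. This applies whenever $f(t_0)<\frac12\|Y\|^2$ for some $t_0$.

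Thus every run that beats the zero predictor escapes to infinity. The next two assumptions are verified for specific models in Section 5.

**Assumption 3.3.** Along the trajectory, $L\to0$ and $\|M\|^D\|w\|$ is bounded.

This condition is necessary for $(U,v)$ to converge to an interpolant.

**Assumption 3.4.** Every approximate KKT point of (1) is a KKT point.

This constraint qualification holds for generic labels, whatever the architecture.

**Lemma 3.5.** Under Assumption 3.1, every regular approximate KKT point is a KKT point. For Lebesgue-almost every $Y$, all interpolants are regular.

**Theorem 3.6.** Under Assumptions 3.1, 3.3 and 3.4, the following hold as $t\to\infty$.

1. The pair $(U,v)$ converges to a KKT point $(\bar U,\bar v)$ of (1).
2. The relative tracking error $e=\|w-w^\star(M)\|/\|w\|$ tends to zero, and $\int^\infty r\,e^2\,dt<\infty$.
3. With $\nu=\|\bar v\|$,
$$\|M\|^{2D+2}\sim2D(D+1)\lambda\nu^2\,t,\qquad f\sim\tfrac\lambda2\nu^2\|M\|^{-2D}.$$

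Problem (1) involves neither $\lambda$, nor the learning rates, nor the initialization. These can only affect which KKT point is reached. The objective decays like $t^{-D/(D+1)}$, and the head's learning rate enters the leading constant only through $\nu$.

## 4 What Removes the Ridge Bias

Two effects explain Theorem 3.6. This section is informal, and the proofs are in the supplementary material.

**Factor I: The Penalty Anneals Itself.** In rescaled variables,

$$f=L(U,v)+\tfrac\epsilon2\|v\|^2,\qquad\epsilon=\lambda\|M\|^{-2D}.$$

Since $\|v\|=\|M\|^D\|w\|$, this is a penalty on the whole network, and its strength $\epsilon$ tends to zero. Even for convex problems, a vanishing penalty is only guaranteed to select the minimum-norm solution if it vanishes slowly (Attouch and Cominetti, 1996). Here the penalty itself drives the growth of the body, so the growth slows as the penalty weakens. We make this precise by showing that, for suitable $C,\theta>0$, the quantity

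$$\|M\|^{2D}f\,\exp(Cf^\theta)$$

is eventually non-increasing. It plays the role of the normalized margin in classification.

**Factor II: The Time Scales Separate Themselves.** A large body changes direction slowly, and it amplifies every step of the head. In the variables $(U,v)$ the effective learning-rate ratio is $r\|M\|^{2D+2}$, which has order $rt$. It diverges even when $r$ is constant.

## 5 Applications

Throughout this section $r$ is as in Assumption 3.1, and $\phi(a)=\max\{a,\gamma a\}$ with $0\le\gamma<1$. The inputs $x_i^\top$ are the rows of $X\in\mathbb R^{N\times m}$.

### 5.1 Two-Layer Regression

Let $h=\phi(XM)w$ with $M\in\mathbb R^{m\times n}$. This is the model in Section 5.1 of Zeng et al.

For a pattern $\pi\in\{-,0,+\}^N$, let $\Lambda_\pi$ be diagonal with entry $1$ where $\pi_i=+$ and $\gamma$ elsewhere. Define

$$V_\pi=\{\Lambda_\pi Xu:\ x_i^\top u=0\text{ whenever }\pi_i=0\}.$$

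Let $\mathcal V$ be the finite family of sums of these subspaces, including $\{0\}$, and set

$$\delta=\min\{\tfrac12\operatorname{dist}(Y,V)^2:\ V\in\mathcal V,\ Y\notin V\}\in(0,\tfrac12\|Y\|^2].$$

This threshold does not depend on the width.

**Lemma 5.1.** For arbitrary data, Assumption 3.4 holds. If $f(t_0)<\delta$ for some $t_0$, then Assumption 3.3 holds.

The small-loss condition is the analogue of the separation condition of Lyu and Li (2020). Some such condition is needed, because all neurons could be dead. Wide networks meet it.

**Lemma 5.2.** Suppose the inputs are nonzero and pairwise non-parallel. Let $w(0)=0$, and let $M(0)$ have i.i.d. centered Gaussian entries of fixed positive variance. With probability tending to one as $n\to\infty$, every solution of (3) has $f(t_0)<\delta$ for some $t_0$.

Thus a network that starts as a wide random-feature model ends at a KKT point of (1), although its features are never penalized.

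### 5.2 Deep Regression

Let $h_i=w^\top\phi(M_D^\top\cdots\phi(M_1^\top x_i))$, with arbitrary widths.

**Lemma 5.3.** If the inputs are linearly independent and $f(t_0)<\frac12\min_iy_i^2$ for some $t_0$, then Assumptions 3.3 and 3.4 hold.

### 5.3 Matrix Sensing

Let $h=\mathcal A(MW)$, where $M\in\mathbb R^{d\times n}$, the head is $W\in\mathbb R^{n\times d'}$, and $\mathcal A$ is linear and onto $\mathbb R^N$. Here $D=1$. We suppose that

$$r\text{ is }C^1\text{ and non-decreasing, and }\ M(0)^\top M(0)-\frac{W(0)W(0)^\top}{r(0)}\ \text{ has }d\text{ positive eigenvalues.}\tag{4}$$

Imbalance conditions of this kind are used by Min et al. (2021). The eigenvalue condition is invariant under scaling the initialization. It holds in each of the following cases.

- The body $M(0)$ has rank $d$ and $r(0)>\|W(0)\|_{\rm op}^2/\sigma_d(M(0))^2$. This follows from Weyl's inequality, and includes $W(0)=0$.
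- The rows of $M(0)$ and $W(0)^\top$ are jointly independent, since then $M(0)$ has rank $d$ on $\ker W(0)^\top$. For $n\ge d+d'$ this covers almost every initialization.

**Lemma 5.4.** Under (4), Assumption 3.3 holds for every $Y\neq0$.

Consider the convex program

$$\min_Z\|Z\|_*\quad\text{s.t.}\quad\mathcal A(Z)=Y.\tag{5}$$

**Theorem 5.5.** Suppose (4) holds.

1. For every surjective $\mathcal A$ and almost every $Y$, the product $M(t)W(t)$ converges to a solution of (5).
2. Fix $Z^\natural\ne0$ and $N\le dd'$, and let $Y=\mathcal A(Z^\natural)$. For almost every $\mathcal A$, if $Z^\natural$ is the unique solution of (5), then $M(t)W(t)\to Z^\natural$.

The exceptional null sets do not depend on $\lambda$, $r$ or the initialization.

For Gaussian measurements, $Z^\natural$ of rank $\rho$ and fixed $a>3$, program (5) recovers $Z^\natural$ from $N\ge a\rho(d+d'-\rho)$ measurements, with probability tending to one as $d+d'\to\infty$ (Chandrasekaran et al., 2012). The flow inherits this order-optimal sample size. No knowledge of the rank is needed, and the sample size does not depend on the condition number.

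## 6 Concluding Remarks & Future Directions

A ridge on the head is usually introduced as an analytical convenience. For homogeneous networks it determines the optimality conditions that the learned predictor satisfies, and it creates the time-scale separation that the Stackelberg view relies on.

Our results have three limits. First, they are asymptotic and in continuous time. The curvature in the head grows like $\|M\|^{2D}$, so a discrete version should need a decaying head step or an exact head update. Second, for ReLU networks we obtain KKT points, which need not be global minimizers. Third, we leave open whether the null sets in Theorem 5.5 can be removed.

---

# Supplementary Material

## A Notation and Intermediate Results

Constants $c,C>0$ may change between lines and never depend on time. Differential relations hold almost everywhere. Lemmas 3.2, 3.5 and A.1 are proved directly, the propositions use them, and the lemmas of Section 5 use Proposition B.1.

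**Calculus.** A locally Lipschitz semialgebraic function $g$ obeys the *chain rule*: along any absolutely continuous curve $z$, for almost every $t$, we have $\frac d{dt}g(z)=\langle\xi,\dot z\rangle$ for all $\xi\in\partial g(z)$ (Davis et al., 2020, Theorem 5.8). Homogeneity gives

$$\partial_Mh_i(cM,c^{-D}w)=c^{-1}\partial_Mh_i(M,w),\qquad\langle\xi,M\rangle=Dh_i\quad(\xi\in\partial_Mh_i).$$

Indeed, both hold at points of differentiability and pass to limits and convex hulls. The map $\mathcal J$ is semialgebraic and has a closed graph.

Write $b=\|M\|$. Along (3),

$$\dot f=-\|\dot M\|^2-r\|\nabla_wf\|^2,\qquad b\dot b=D\langle R,h\rangle=D\big(\lambda\|w\|^2-\langle w,\nabla_wf\rangle\big).\tag{6}$$

In particular $f$ is non-increasing, $w$ is bounded, and

$$\int_0^\infty\|\nabla_wf\|^2dt\le\frac{f(0)}{r_0},\qquad\|M(t)-M(0)\|\le\sqrt{tf(0)}.\tag{7}$$

**Rescaled dynamics.** Suppose $\liminf\|h\|>0$, so that $b\to\infty$ by Lemma 3.2. Define

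$$\epsilon=\lambda b^{-2D},\qquad\kappa=rb^{2D+2},\qquad E=\frac f\epsilon=\frac L\epsilon+\frac12\|v\|^2,$$

$$q=\frac R\epsilon,\qquad G=\frac b\epsilon\dot M,\qquad p=v-\Psi(U)^\top q.$$

Homogeneity gives $(G,v-p)\in\mathcal J(U,v;q)$ and $\nabla_wf=\lambda b^{-D}p$. Split $G=\ell U+T$ with $T\perp U$, and set

$$\Delta^2=\|T\|^2+\kappa\|p\|^2,\qquad S^2=\Delta^2+\ell^2.$$

A prime denotes differentiation in the time $s$ given by $ds=\epsilon b^{-2}dt$. Substituting into (6) yields

$$M'=bG,\qquad U'=T,\qquad(\log b)'=\ell=D\big(\|v\|^2-\langle p,v\rangle\big),\qquad f'=-\epsilon S^2.\tag{8}$$

Since $\epsilon'=-2D\ell\epsilon$, it follows that

$$E'=-\Delta^2+\ell\,(2DE-\ell),\qquad 2DE-\ell=D\langle p,v\rangle+2DL/\epsilon.\tag{9}$$

We consider only times so large that $\|h\|\ge c$, $\kappa\ge1$ and $\epsilon\kappa=\lambda rb^2\ge2$. The map $\Psi$ is bounded on the unit sphere, and $\|v\|^2\le2f/\epsilon\le\kappa f$. Hence

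$$\|v\|\ge c,\qquad E\ge c,\qquad\|p\|\le\Delta,\qquad|\langle p,v\rangle|\le\sqrt f\,\Delta.\tag{10}$$

**Łojasiewicz inequality.** We need the following form of a result of Kurdyka (1998) and Bolte and Pauwels (2021).

**Lemma A.1.** Let $F$ be a semialgebraic function on an open set $\Omega$. Let $\mathcal D$ be a semialgebraic set-valued map for which $F$ obeys the chain rule, with $\mathcal D$ in place of $\partial F$. For each bounded semialgebraic $\Omega_0\subseteq\Omega$ and each $F_*\in\mathbb R$, there are $C,\delta_0>0$ and $\theta\in(0,\frac12]$ such that

$$(F(z)-F_*)^{1-\theta}\le C\|\xi\|\quad\text{whenever }z\in\Omega_0,\ \ 0<F(z)-F_*<\delta_0,\ \ \xi\in\mathcal D(z).$$

For $F=L$ we may take $\mathcal D(z)=-\mathcal J(z;R)$. On each bounded set, and for small $L$, we then obtain

$$L(z)^{1-\theta}\le C_0\operatorname{dist}\big(0,\mathcal J(z;R)\big).\tag{Ł}$$

## B Proof of Theorems

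### B.1 Proof of Theorem 3.6

The argument rests on two propositions, one for the normalized objective and one for the direction of the body. Appendix C proves them.

**Proposition B.1 (Normalized Objective).** Let Assumption 3.1 hold and $\liminf\|h\|>0$. The following are equivalent.

- (a) Inequality (Ł) holds at $(U,v)$ at all large times, with fixed $C_0$ and $\theta\in(0,\frac12]$.
- (b) $\liminf E<\infty$.
- (c) Assumption 3.3 holds.

In this case $E\to\nu^2/2$ for some $\nu>0$, and $\int\Delta^2ds<\infty$.

**Proposition B.2 (Body Direction).** Under Assumptions 3.1 and 3.3, we have $s\to\infty$ as $t\to\infty$, and $U$ converges to some $\bar U$. Moreover, $v$ has a limit point $\bar v$ such that $\|\bar v\|=\nu=\limsup\|v\|$ and $(\bar U,\bar v)$ is an approximate KKT point.

By Assumption 3.4, $(\bar U,\bar v)$ is a KKT point. This is the only use of that assumption. By (2), $\bar v$ lies in the range of $\Psi(\bar U)^\top$, so it is the unique minimum-norm solution of $\Psi(\bar U)v=Y$. Every limit point of $v$ solves this equation and has norm at most $\nu$. Hence $v\to\bar v$, which is part 1.

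The rescaled best response $v^\star=b^Dw^\star(M)$ satisfies $L(U,v^\star)/\epsilon+\frac12\|v^\star\|^2\le E$. Its limit points therefore also solve $\Psi(\bar U)v=Y$ with norm at most $\nu$. So $v^\star\to\bar v$ and $e\to0$. Strong convexity gives $\|w-w^\star\|\le\|\nabla_wf\|/\lambda$, that is, $e\le\|p\|/\|v\|$. Finally,

$$\int r\|p\|^2dt=\frac1\lambda\int\kappa\|p\|^2ds<\infty.\tag{11}$$

This proves part 2.

By (8),

$$\frac d{dt}b^{2D+2}=(2D+2)\lambda D\big(\|v\|^2-\langle p,v\rangle\big).$$

The time average of $\|v\|^2$ tends to $\nu^2$, and that of $\langle p,v\rangle$ tends to zero by (11). Together with $f=\epsilon E$, this proves part 3. ∎

### B.2 Proof of Theorem 5.5

By Lemma 5.4, Proposition B.2 applies. Let $(\bar U,\bar v)$ be the point it provides. We first show:

> *If $(\bar U,\bar v)$ is regular, then $MW\to\bar U\bar v$, and this matrix solves (5).*

By Lemma 3.5 the point is KKT, so $v\to\bar v$ as in Section B.1. Let $\bar q$ be its multiplier, and put $Q=\mathcal A^*q$ and $\bar Q=\mathcal A^*\bar q$.

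**The multipliers converge on average.** For the present model, $\mathcal J(U,v;q)=(Qv^\top,U^\top Q)$ is linear in $q$. By regularity it is uniformly injective near $(\bar U,\bar v)$. By (8) and (2),

$$\mathcal J(U,v;q)=(\nu^2\bar U,\bar v)+O(\Delta)+o(1),\qquad\mathcal J(U,v;\bar q)=(\nu^2\bar U,\bar v)+o(1).$$

Thus $\|Q-\bar Q\|\le C\Delta+o(1)$.

**The growth rate of the body bounds $\bar Q$.** Let $\Sigma=MM^\top$. The proof of Lemma 5.4 shows that $\Sigma\succeq\sigma^2I$ for a fixed $\sigma>0$. From $M'=bQv^\top$ and $v=U^\top Q+p$ we get

$$\Sigma'=H\Sigma+\Sigma H^\top,\qquad H=QQ^\top+b\,Qp^\top M^\top\Sigma^{-1}.$$

We have $\|M^\top\Sigma^{-1}\|_{\rm op}\le1/\sigma$ and $b\|p\|\le b\Delta/\sqrt\kappa\le C\Delta$. With $\bar H=\bar Q\bar Q^\top$, this gives $\|H-\bar H\|\le C(\Delta+\Delta^2)+o(1)$. Therefore $\int_s^{s+1}\|H-\bar H\|\to0$.

Let $\Xi'=H\Xi$ with $\Xi(s_0)=I$, so that $\Sigma=\Xi\,\Sigma(s_0)\,\Xi^\top$. By Grönwall's inequality, the propagators of this equation over $[s,s+1]$ tend to $e^{\bar H}$.

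Let $\mu$ be the top eigenvalue of $\bar H$, and $\Pi$ the orthogonal projection on its eigenspace. A matrix within a sufficiently small distance $\omega$ of $e^{\bar H}$ preserves the cone $\{x:\|(I-\Pi)x\|\le\|\Pi x\|\}$. On that cone it multiplies $\|\Pi x\|$ by at least $e^\mu-\sqrt2\,\omega$. Taking $s_0$ large, we conclude that

$$\liminf_{j\to\infty}\ j^{-1}\log\|\Xi(s_0+j)\|_{\rm op}\ge\mu.$$

On the other hand, $b^2=\operatorname{tr}\Sigma\ge\sigma^2\|\Xi\|_{\rm op}^2$, and $s^{-1}\log b\to\nu^2$ by (8). Hence $\|\bar Q\|_{\rm op}^2=\mu\le\nu^2$.

**Duality.** Since $\bar v=\bar U^\top\bar Q$, every feasible $Z$ satisfies

$$\nu^2=\langle\bar Q,\bar U\bar v\rangle=\langle\bar q,Y\rangle=\langle\bar Q,Z\rangle\le\nu\|Z\|_*.$$

Also $\|\bar U\bar v\|_*\le\|\bar U\|\|\bar v\|=\nu$. This proves the claim, and part 1 follows from Lemma 3.5.

**Planted labels.** Almost every $\mathcal A$ is surjective and has $\mathcal A(Z^\natural)\ne0$. On the open set $\{MW\ne Z^\natural\}$, the map $(\mathcal A,M,W)\mapsto\mathcal A(MW-Z^\natural)$ is a submersion, as one sees by varying $\mathcal A$ alone. The parametric transversality theorem (Guillemin and Pollack, 1974, §2.3) then shows that, for almost every $\mathcal A$, every interpolant with $MW\ne Z^\natural$ is regular.

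If $\bar U\bar v\ne Z^\natural$, the claim would produce a second solution of (5). So $\bar U\bar v=Z^\natural$.

Passing to the limit in $U^\top(Qv^\top)=(U^\top Q)v^\top$ along the approximate KKT sequence gives $\nu^2\bar U^\top\bar U=\bar v\bar v^\top$. Hence $Z^\natural Z^{\natural\top}=\nu^2(\bar U\bar U^\top)^2$, and so $\|Z^\natural\|_*=\nu$. The bounded curve $MW=Uv$ has only feasible limit points, each of nuclear norm at most $\limsup\|v\|=\nu$. By uniqueness, all of them equal $Z^\natural$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition B.1

Consider a time at which (Ł) holds at $(U,v)$. By (8) and (10),

$$c\|v\|\le\|v\|^2=\ell/D+\langle p,v\rangle\le CS.$$

Also $\|G\|\le S$ and $\|p\|\le S$. Since $\epsilon(G,v-p)\in\mathcal J(U,v;R)$, inequality (Ł) gives $L^{1-\theta}\le C\epsilon S$. Multiply by $L^\theta\le f^\theta$, and use (9), (10) and $\sqrt f\le Cf^\theta$. This gives

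$$L/\epsilon+|2DE-\ell|\le Cf^\theta S.\tag{12}$$

By (9), $E'\le-\Delta^2+Cf^\theta S^2$. By (8), $(f^\theta)'=-\theta f^\theta S^2/E$. Combining the two,

$$(\log E+Cf^\theta)'\le-\Delta^2/E.\tag{13}$$

No upper bound on $v$ has been used.

**(a) ⇒ (b).** Inequality (13) holds at all large times. Since $E\ge c$ and $f$ converges, $E$ has a finite positive limit and $\int\Delta^2ds<\infty$. This also proves the last assertion of the proposition.

**(b) ⇒ (c).** Suppose $E(t_j)\le E_0$ with $t_j\to\infty$. Then $f(t_j)\le\epsilon(t_j)E_0\to0$. Lemma A.1 gives (Ł) on $\{\|U\|=1,\ \|v\|^2\le4E_0,\ L<\delta_0\}$. With the resulting constants in (13), choose a large $j$ such that $f(t_j)<\delta_0$ and $\exp(Cf(t_j)^\theta)<2$.

After time $t_j$, as long as $E\le2E_0$, we have $\|v\|^2\le4E_0$. So (13) applies and gives $E\le E_0\exp(Cf(t_j)^\theta)<2E_0$. By continuity, $E$ never reaches $2E_0$. Thus $v$ is bounded and $L\le\epsilon E\to0$.

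**(c) ⇒ (a).** This is Lemma A.1. ∎

### C.2 Proof of Proposition B.2

Since $h\to Y\ne0$, Proposition B.1 applies. Decreasing $\theta$, we may assume $\theta=2/k$ for an integer $k$. Put $\eta=\epsilon^{1/k}$. Then $\eta\to0$, and $f^\theta\le C\eta^2$ because $E$ is bounded. At large times, (12) gives $|\ell|\le C(1+\Delta)$, and hence

$$L/\epsilon+|2DE-\ell|\le C\eta^2(1+\Delta).\tag{14}$$

In particular $\ell\ge c-C\eta^2\Delta^2$. Therefore

$$E'\le-\Delta^2+C\eta^2(1+\Delta^2),\qquad(\eta^2)'=-2D\theta\ell\eta^2\le-c\eta^2+C\eta^4\Delta^2.$$

For a sufficiently large constant $K$, and then for all sufficiently large times,

$$(E+K\eta^2)'\le-\tfrac12(\Delta^2+\eta^2).\tag{15}$$

We now treat the strength of the penalty as an independent variable. On $\{\eta>0\}$ define the semialgebraic function

$$F(U,v,\eta)=\eta^{-k}L(U,v)+\tfrac12\|U\|^{2D}\|v\|^2+K\eta^2.$$

Differentiate it using $-\mathcal J(U,v;R)$ in place of $\nabla L$. This gives a semialgebraic field for which $F$ obeys the chain rule. Along the trajectory $F=E+K\eta^2$, and the field contains

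$$\Big(-T+D\langle p,v\rangle U,\quad p,\quad 2K\eta-\frac{kL}{\epsilon\eta}\Big).$$

By (10) and (14), this vector has norm at most $C(\Delta+\eta)$.

By (15), $F$ decreases strictly to $F_*=\nu^2/2$. The curve $(U,v,\eta)$ is bounded, so Lemma A.1 gives $(F-F_*)^{1-\vartheta}\le C(\Delta+\eta)$ at large times, for some $\vartheta>0$. Consequently

$$-\big((F-F_*)^\vartheta\big)'\ge c\,\frac{\Delta^2+\eta^2}{\Delta+\eta}\ge c\|U'\|.$$

So $U$ has finite length and converges.

We have $\int\ell\,ds=\infty$ because $b\to\infty$, whereas $|\ell|\le C(1+\Delta^2)$ and $\int\Delta^2ds<\infty$. Hence $s\to\infty$. We may therefore choose $s_j\to\infty$ with $\Delta(s_j)\to0$ and $v(s_j)\to\bar v$.

Along this sequence $L/\epsilon\to0$ by (14), so $\|\bar v\|=\nu$. Moreover,

$$(G,v-p)=(\ell U+T,\ v-p)\to(D\nu^2\bar U,\ \bar v).$$

Thus $(\bar U,\bar v)$ is an approximate KKT point. Finally, $\|v\|^2\le2E\to\nu^2$. ∎

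## D Proof of Lemmas

We use three standard facts (Bochnak et al., 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset. A bounded semialgebraic function of $u>0$ has a Puiseux expansion at $0$ with nonnegative exponents.

### D.1 Proof of Lemma 3.2

By (6),

$$\frac d{dt}b^2\ge D\lambda\|w\|^2-\frac D\lambda\|\nabla_wf\|^2.$$

The last term is integrable by (7), so $b$ has a limit in $[0,\infty]$. If this limit is finite, then $M$ is bounded and $\int\|w\|^2dt<\infty$, which forces $\liminf\|h\|=0$. For the second statement, note that $\|h\|\ge\|Y\|-\sqrt{2f(t_0)}$ after time $t_0$. ∎

### D.2 Proof of Lemma 3.5

Suppose the multipliers $q_j$ of an approximate KKT point $z$ are unbounded. Dividing by $\|q_j\|$ and passing to a subsequence gives a unit vector $q$ with $0\in\mathcal J(z;q)$. So at a regular point they are bounded, and any of their limit points satisfies (2).

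The labels that have a non-regular interpolant form a semialgebraic set. If it had positive measure, it would contain a ball. On a smaller ball we could choose $C^1$ maps $z(Y)$ and $q(Y)$ with $h(z(Y))=Y$, $0\in\mathcal J(z(Y);q(Y))$ and $q_i(Y)\ne0$ for one fixed $i$. Move $Y$ at unit speed along the $i$-th coordinate. The chain rule gives

$$q_i=\sum_jq_j\frac d{dt}h_j(z)=\langle0,\dot z\rangle=0$$

almost everywhere, a contradiction. ∎

### D.3 Proof of Lemma 5.1

Write $u_j$ for the columns of the body, normalized or not. The elements of $\mathcal J(U,v;q)$ are exactly the vectors

$$\big(v_j\zeta_j,\ \langle u_j,\zeta_j\rangle\big)_{j\le n},\qquad\zeta_j=\sum_iq_i\chi_{ij}x_i,\qquad\chi_{ij}\in\partial\phi(x_i^\top u_j).\tag{16}$$

**Verification of Assumption 3.4.** Let $(\bar U,\bar v)$ be an approximate KKT point and $\nu=\|\bar v\|>0$. Along its defining sequence,

$$v_j\zeta_j\to\nu^2\bar u_j,\qquad\langle u_j,\zeta_j\rangle\to\bar v_j.$$

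Computing the limit of $v_j\langle u_j,\zeta_j\rangle$ in two ways gives $\bar v_j^2=\nu^2\|\bar u_j\|^2$. Neurons with $\bar v_j=0$ therefore have $\bar u_j=0$, and satisfy (2) for every $q$. For the remaining neurons, indexed by $I$, we have $\zeta_j\to\bar\zeta_j=\nu^2\bar u_j/\bar v_j$.

Eventually $\partial\phi(x_i^\top u_j)\subseteq\partial\phi(x_i^\top\bar u_j)$ for all $i,j$. So $(\zeta_j)_{j\in I}$ lies in

$$\Big\{\Big(\sum_ia_{ij}x_i\Big)_{j\in I}:\ q\in\mathbb R^N,\ \ a_{ij}\in q_i\,\partial\phi(x_i^\top\bar u_j)\Big\}.$$

On each orthant of $q$, the conditions on $(q,a)$ are linear. This set is thus a finite union of polyhedral cones, and is closed. Hence $(\bar\zeta_j)_{j\in I}$ has the form (16) at $(\bar U,\bar v)$. Since $\bar v_j\bar\zeta_j=\nu^2\bar u_j$ and $\langle\bar u_j,\bar\zeta_j\rangle=\bar v_j$, condition (2) holds.

**Verification of Assumption 3.3.** Put $L_0=f(t_0)<\delta$. Then $\liminf\|h\|>0$. By Proposition B.1, it suffices to prove (Ł) on the possibly unbounded set $\{\|U\|=1,\ L\le L_0\}$.

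*Step 1: compact sets.* Suppose $0\in\mathcal J(U,v;R)$, and let $\pi_j$ be the sign pattern of $Xu_j$. By (16) with $q=R$, we have $\zeta_j=0$ whenever $v_j\ne0$. For such $j$, and any $u$ admitted in the definition of $V_{\pi_j}$,

$$\langle R,\Lambda_{\pi_j}Xu\rangle=\langle\zeta_j,u\rangle=0.$$

So $R$ is orthogonal to $V=\sum_{v_j\ne0}V_{\pi_j}$, and this subspace contains $h$. It follows that $L=\frac12\operatorname{dist}(Y,V)^2$, which is either $0$ or at least $\delta$.

Now fix a closed ball. Lemma A.1 gives (Ł) on it for $L<\delta_0$. For $\delta_0\le L\le L_0$, the distance in (Ł) is positive and lower semicontinuous, hence bounded below. Thus (Ł) holds on every compact subset of $\{L\le L_0\}$.

*Step 2: replacing large neurons.* Let $\|U\|=1$ and $L\le L_0$, and now put $I=\{j:|v_j|>1\}$. The vector

$$y^I=\sum_{j\in I}v_j\phi(Xu_j)$$

has norm at most $C$, because $h$ and the outputs of the other neurons are bounded. Consider the polyhedral cones

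$$\mathcal K_j=\{u:\ \operatorname{sign}(x_i^\top u)\in\{0,\operatorname{sign}(x_i^\top u_j)\}\text{ for all }i\}.$$

The map $(\tilde u_j)_{j\in I}\mapsto\sum_{j\in I}\operatorname{sign}(v_j)\phi(X\tilde u_j)$ is linear on $\prod_{j\in I}\mathcal K_j$, and sends $(|v_j|u_j)_{j\in I}$ to $y^I$.

By Hoffman (1952), each point $y$ in the linear image of a polyhedral cone has a preimage in the cone of norm at most $C\|y\|$. Only finitely many cones and maps occur here, so $C$ is uniform. Take such a preimage $(\tilde u_j)$ of $y^I$, set $\tilde v_j=\operatorname{sign}(v_j)$ for $j\in I$, and keep the other neurons unchanged.

The new network lies in a fixed compact set and has the same residual. Slopes $\chi_{ij}$ that are admissible for $u_j$ remain admissible for $\tilde u_j$. So each $\xi\in\mathcal J(U,v;R)$ has a counterpart $\tilde\xi\in\mathcal J(\tilde U,\tilde v;R)$ with the same vectors $\zeta_j$. For $j\in I$, the $j$-th block of $\tilde\xi$ has norm at most $C\|\zeta_j\|\le C\|v_j\zeta_j\|$. The other blocks agree with those of $\xi$. Step 1 now gives

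$$L^{1-\theta}\le C\|\tilde\xi\|\le C\|\xi\|.\qquad∎$$

### D.4 Proof of Lemma 5.2

Here $f(0)=\frac12\|Y\|^2$. Put $t_*=f(0)/(\lambda r_0\delta)$, which does not depend on $n$. By (7), some $t_0\le t_*$ has $\|\nabla_wf\|^2\le\lambda\delta$. At that time, strong convexity and comparison with the minimum-norm interpolating head give

$$f\le\Phi(M)+\frac\delta2\le\frac{\lambda\|Y\|^2}{2\sigma_N(\Psi(M))^2}+\frac\delta2.$$

Again by (7),

$$\sigma_N(\Psi(M))\ge\sigma_N(\Psi(M(0)))-\|X\|_{\rm op}\sqrt{t_*f(0)}.$$

The functions $u\mapsto\phi(x_i^\top u)$ have kinks on distinct hyperplanes, so they are linearly independent. Their Gaussian Gram matrix is therefore positive definite. By the law of large numbers, $n^{-1}\Psi(M(0))\Psi(M(0))^\top$ converges to this matrix. Hence $\sigma_N(\Psi(M(0)))\to\infty$ in probability, and the claim follows. ∎

### D.5 Proof of Lemma 5.3

On the set $\{\|M\|=1,\ L\le f(t_0)\}$ we have $|h_i|\ge|y_i|-\sqrt{2f(t_0)}\ge c$. Fix a point of this set and a vector $q$, and let $a_i=\operatorname{sign}(q_ih_i)$. By independence of the inputs, there is a matrix $A$ with $A^\top x_i=a_ix_i$ for all $i$ and $\|A\|\le C$.

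At any parameter value, replacing $M_1$ by $(I+uA)M_1$ multiplies $h_i$ by $1+ua_i$ for small $u$. So every element of $\partial h_i$ has inner product $a_ih_i$ with $(AM_1,0,\dots,0)$. For $\xi\in\mathcal J(M,w;q)$ this gives

$$c\|q\|\le\sum_i|q_ih_i|\le C\|\xi\|.$$

Taking $q=R$ yields (Ł) with $\theta=\frac12$, and Proposition B.1 gives Assumption 3.3. The same bound shows that every interpolant with $\|M\|=1$ is regular, and Lemma 3.5 gives Assumption 3.4. ∎

### D.6 Proof of Lemma 5.4

Put $\mathcal R=\mathcal A^*R$ and $P=\nabla_Wf=\lambda W-M^\top\mathcal R$. The flow is $\dot M=\mathcal RW^\top$, $\dot W=-rP$. The matrix $B=M^\top M-WW^\top/r$ satisfies

$$\dot B=(2\lambda+\dot r/r^2)\,WW^\top\succeq2\lambda WW^\top.$$

Thus $M^\top M\succeq B\succeq B(0)$. By (4), $MM^\top\succeq\sigma^2I_d$ for some fixed $\sigma>0$.

Choose $c_0>0$ with $B(0)+c_0I\succ0$, and let $\Gamma=M^\top M+c_0I$. Since $\Gamma\succeq B+c_0I$,

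$$\frac d{dt}\log\det(B+c_0I)\ge2\lambda\|\Gamma^{-1/2}W\|^2.$$

We have $M\Gamma^{-1}M^\top\succeq\frac{\sigma^2}{\sigma^2+c_0}I$, and $\mathcal A^*$ is injective. Therefore

$$\|R\|^2\le C\|\Gamma^{-1/2}M^\top\mathcal R\|^2\le C\big(\|\Gamma^{-1/2}W\|^2+\|P\|^2\big).$$

Next, $2f=\langle R,Y\rangle+\langle W,P\rangle$ and $W$ is bounded, so $f^2\le C(\|R\|^2+\|P\|^2)$. Integrating these three estimates, using (7) and $\det(B+c_0I)\le(b^2+c_0)^n$, we obtain

$$\int_0^tf^2\le C\log(2+b(t)).\tag{17}$$

By (7), $b(t)=O(\sqrt t)$. Since $f$ is non-increasing, (17) forces $f\to0$. Thus $h\to Y$, and $b\to\infty$ by Lemma 3.2.

Suppose that $E=fb^2/\lambda\to\infty$. Then $f/b^2=o(f^2)$, and (6) gives

$$\frac d{dt}\log b\le\frac{C(f+\|P\|^2)}{b^2}\le o(f^2)+C\|P\|^2.$$

Integrating and using (17) yields $\log b\le C+\frac12\log(2+b)$, which contradicts $b\to\infty$. Hence $\liminf E<\infty$, and Proposition B.1 gives Assumption 3.3. ∎

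### D.7 Proof of Lemma A.1

We follow Kurdyka's argument. Define the semialgebraic function

$$g(u)=\inf\{\|\xi\|:\ z\in\Omega_0,\ F(z)=F_*+u,\ \xi\in\mathcal D(z)\}.$$

Either $g=\infty$ for all small $u>0$, in which case there is nothing to prove, or $g$ is finite for all small $u>0$. In the second case, choose semialgebraic $z(u)$ and $\xi(u)$ that are admissible in this infimum, with $\|\xi(u)\|\le g(u)+u$.

The curve $z$ is bounded, so its Puiseux expansion gives $\|dz/du\|\le Cu^{\theta-1}$ for some $\theta\in(0,\frac12]$. The chain rule gives

$$1=\langle\xi,dz/du\rangle\le C\,(g(u)+u)\,u^{\theta-1}$$

for almost every small $u$, and hence for all small $u$ by semialgebraicity. Therefore $g(u)\ge cu^{1-\theta}$ for small $u$. ∎
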